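# Vaccine effectiveness under equi-confounding when illness can recur: identification and minimax rates in the test-negative design

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) can identify the causal risk ratio among the vaccinated when unmeasured confounding is equal for test-positive and test-negative illness. This result, due to Boyer, Li, Shi and Tchetgen Tchetgen, treats the two illnesses as mutually exclusive. We determine how far that restriction can be lifted. We assume overlap, equi-confounding episode by episode, and no effect of vaccination or target illness on test-negative episodes. Each person's first test result then fails to identify the risk ratio, but linked records of all tests identify it. The attainable accuracy depends on the upper bound $\bar\mu$ on test positivity among the unvaccinated. Suppose positivity is constant on finitely many covariate-by-period cells, while heterogeneity in illness frequency and vaccine protection is unrestricted. Uniform root-$n$ estimation is then possible if and only if $\bar\mu\le 2/3$. Above this threshold, the minimax absolute error has order $n^{-(1-\bar\mu)(2-\bar\mu)/(2\bar\mu^2)}/\sqrt{\log n}$. Under a shared Poisson frailty it has order $n^{-(1-\bar\mu)/\bar\mu}/\sqrt{\log n}$. Explicit estimators match our lower bounds up to constant factors. An exponential tail on the frailty moves the threshold but does not remove it.

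## Introduction

A test-negative study enrolls patients who seek care for a given set of symptoms and compares vaccination between those who test positive and those who test negative [1]. Boyer et al. [2] gave the design a causal justification that tolerates unmeasured confounding. If confounding acts equally on the two illnesses and the vaccine leaves test-negative illness alone, the tested sample identifies the marginal risk ratio among the vaccinated.

Their argument assumes that a person has a negligible chance of experiencing both illnesses during follow-up. This is hardest to defend when heterogeneity is strong, because people with high exposure or a strong tendency to seek care will present repeatedly. Recurrence also creates replacement: a person whose target illness is prevented may later enter the study as a control.

Other approaches leave this difficulty open. Recent semiparametric estimators assume that control status is exchangeable across vaccination groups [3, 4], and the double negative control method uses a rare-infection approximation [5]. The divergence between rate ratios and risk ratios for common infections is well known [6, 7]. Ashby et al. [8] use vaccine-irrelevant infections to remove a shared time-varying frailty, but their target is a hazard ratio.

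In this article, we allow any number of illnesses per person and keep the risk ratio among the vaccinated as the target. We show that linked test records identify it under an episode-level version of equi-confounding. We then find the exact order of the minimax error when positivity is constant on finitely many cells. The parametric rate survives up to a positivity of two thirds. Beyond that value, no estimator retains it without further assumptions.

The analysis rests on a connection with the unseen species problem. Our identifying formula is a relative of the Good–Toulmin series [9], which others have stabilized by damping its terms [10, 11]. Polyanskiy, Suresh and Wu [12] and Polyanskiy and Wu [13] found phase transitions for population recovery and species estimation, with rates determined up to logarithmic factors. Our lower bounds adapt their complex-analytic constructions, and Laguerre polynomials appear in related lower bounds [14]. To our knowledge, the reduction of the TND to this kind of problem is new, as are the weights below, which leave no logarithmic gap.

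## Setup and observed data

Let $X$ denote baseline covariates and $V$ vaccination before a season $[0,1]$. Each person has a finite list of *episodes*. These are the medically attended illnesses that the person would have with no vaccine and no immunity acquired during the season. Write $M$ for their number and $T_1<\dots<T_M$ for their dates. Let $Z_j=1$ if episode $j$ is due to the target pathogen and $Z_j=0$ otherwise. The number and dates of episodes may be associated with $V$ in any way.

Let $N$ count a person's negative tests, let $D$ indicate at least one positive test, and put $S=\mathbb 1(N+D\ge1)$. A *linked* TND sample consists of $n$ independent persons drawn given $S=1$. For each we observe $X$, $V$, and the date and result of every test. Tests are assumed accurate.

## Causal estimand

Let $D^v$ be the potential value of $D$ under vaccination status $v$. The causal risk ratio among the vaccinated is

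$$\Psi=\frac{\Pr[D^1=1\mid V=1]}{\Pr[D^0=1\mid V=1]},$$

and vaccine effectiveness is $1-\Psi$. With at most one illness per person, this is the estimand of [2]. Under consistency,

$$\Psi=\frac{\nu}{\theta},\qquad \nu=E[VD\mid S=1],\qquad \theta=\frac{\Pr[V=1,D^0=1]}{\Pr[S=1]}.$$

Only $\theta$ is counterfactual. It includes people who were never tested because the vaccine prevented all their illnesses.

## Illustrative example

### The first test result is not enough

Omit covariates. Let everyone have independent homogeneous Poisson streams of test-negative and target episodes, with means $u$ and $au$. Suppose the vaccine lets each target episode through independently with probability $\psi\in(0,1)$.

The odds that a first test is positive are $a$ among the unvaccinated and $\psi a$ among the vaccinated, whatever the value of $u$. Coverage can be chosen to hold $\Pr[V=1\mid S=1]$ fixed. The table of vaccination against first test result is then the same for every $u$, with odds ratio $\psi$. Yet

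$$\Psi=\frac{1-e^{-\psi au}}{1-e^{-au}}$$

takes every value in $(\psi,1)$. The table cannot bound effectiveness away from zero.

### Repeated negative tests supply the missing information

In the same example, $E[(1-a)^N]=e^{-au}$. This is the probability of escaping target illness without vaccination. The function $(1-a)^N$ does not involve $u$, so the identity survives when $u$ varies across people and is associated with vaccination.

However, $(1-a)^N$ is bounded only when $a\le2$, that is, when positivity is at most $2/3$. We will show that this threshold belongs to the problem itself.

## Identification

### Identifiability conditions

**(B1)** *Consistency.* A person's observed tests are the potential tests under the vaccination status received.

**(B2)** *Specificity.* Under either vaccination status, the negative tests are exactly the episodes with $Z_j=0$. Without vaccination, positive tests occur only at episodes with $Z_j=1$, and the earliest such episode produces one.

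**(B3)** *Episode-level equi-confounding.* Given $\mathcal H=(X,V,M,T_1,\dots,T_M)$, the labels $Z_j$ are independent, with $\Pr[Z_j=1\mid\mathcal H]=\mu(T_j,X)$.

**(B4)** *Overlap.* We have $\mu\le\bar\mu<1$ and $\theta>0$. Any set of date–covariate pairs that contains a vaccinated person's negative test with positive probability also contains an unvaccinated person's first test with positive probability.

We call $\mu$ the *positivity* and write $a=\mu/(1-\mu)$ for its odds.

Condition (B2) allows natural immunity to suppress later target episodes. It also allows the vaccine's effect on target illness to be leaky, all-or-none, waning or heterogeneous. It excludes effects of target illness on later test-negative illness.

When $M\le1$ and dates are ignored, (B3) is the equi-confounding assumption of [2]. With several episodes, it also excludes unmeasured susceptibility specific to one pathogen. The following optional condition implies (B3).

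**(B5)** *Shared frailty.* Given $X$, $V$ and an unmeasured integrable function $U(t)\ge0$, test-negative and target episodes form independent Poisson processes with intensities $U(t)$ and $a(t,X)U(t)$.

### Identification from linked records

**Proposition 1.** *Under (B1)–(B4), linked TND data identify $\Psi$. The positivity $\mu(t,x)$ is the probability that an unvaccinated person's first test is positive, given its date $t$ and $X=x$. Moreover,*

$$\theta=E\Big[V\Big\{1-\prod_{j:Z_j=0}\big(1-a(T_j,X)\big)\Big\}\,\Big|\,S=1\Big]\tag{1}$$

*whenever the expectation converges absolutely. It always does so if $\bar\mu\le2/3$.*

The proof is in eAppendix 2.

**Remark.** Write $a_j=a(T_j,X)$. The term in braces expands as $\sum a_j-\sum_{i<j}a_ia_j+\cdots$, with sums over a person's negative tests. If $N\le1$ and $\mu$ does not depend on date, (1) is the denominator of the outcome-modeling formula of [2]. The higher terms correct for counting the same person more than once.

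## Estimation

Fix a finite partition of the date–covariate space into cells. Each cell is the product of a calendar interval of positive length and a covariate stratum. For $c>0$, let $\mathcal P$ be the class of populations satisfying (B1)–(B4) in which:

- $\mu$ is constant on each cell, with unknown values in $[c,\bar\mu]$;
- for each cell, a sampled person is unvaccinated and first tested in that cell with probability at least $c$;
- $\Pr[V=1,N\ge1\mid S=1]\ge c$.

Let $\mathcal P_{\rm fr}$ be the subclass satisfying (B5).

Split the sample in half. From the first half, estimate $\mu$ in each cell by the positive fraction of unvaccinated first tests, clipped to $[c,\bar\mu]$. Use $c$ in an empty cell. Let $\hat a$ be the corresponding odds. From the second half, compute the mean $\hat\nu$ of $VD$ and an estimate $\hat\theta$ defined below, and set

$$\hat\Psi=\hat\nu/\max(\hat\theta,c^2).$$

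### Positivity at most two thirds

Take $\hat\theta$ to be the sample version of (1), with $\hat a$ in place of $a$.

### Positivity above two thirds

Put $q=1-\bar\mu$ and $A=\bar\mu/q>2$. The Laguerre polynomials $L_k(t)=\sum_{r=0}^k\binom kr(-t)^r/r!$ satisfy

$$(1-A)^k=\int_0^\infty L_k(t)\,A^{-1}e^{-t/A}\,dt.$$

We cut this integral at $\tau$ and replace its tail by four terms. Let $p(x)=\sum_{i=0}^3w_ix^i$ be the unique polynomial of degree at most three with

$$p(1)=1,\quad p'(1)=A,\quad p(e^{q/2})=\frac1{1-Aq/2},\quad p(e^{1/2})=\frac1{1-A/2}.\tag{2}$$

Define

$$h_\tau(k)=\int_0^\tau L_k(t)\,A^{-1}e^{-t/A}\,dt+e^{-\tau/A}\sum_{i=0}^3w_iL_k(\tau+i).\tag{3}$$

Since $p(1)=1$, we have $h_\tau(0)=1$.

Take $\tau=(\log n)/\bar\mu$ for $\mathcal P$ and $\tau=\log n$ for $\mathcal P_{\rm fr}$. Let $r_n$ be the corresponding rate in Proposition 2(b), and put $\tilde a=(1-r_n)\hat a$. Retain each negative test independently with probability $\tilde a(T_j,X)/A$, and let $N'$ count a person's retained tests. This thinning reduces all dates and strata to the single odds $A$. Finally, let $\hat\theta$ be the mean of

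$$V\{1-h_\tau(N')\}$$

over the second half of the sample.

## Minimax rates

For a class $\mathcal Q$, write

$$R_n(\mathcal Q)=\inf_{\tilde\Psi}\sup_{P\in\mathcal Q}E_P|\tilde\Psi-\Psi|,$$

where the infimum is over all estimators, possibly randomized, based on a linked TND sample of size $n$. The symbol $\asymp$ means equality up to positive factors independent of $n$, for all large $n$.

**Proposition 2.** *Fix $\bar\mu\in(0,1)$, the partition, and a sufficiently small $c>0$.*

*(a) If $\bar\mu\le2/3$, then $R_n(\mathcal P)\asymp R_n(\mathcal P_{\rm fr})\asymp n^{-1/2}$.*

*(b) If $\bar\mu>2/3$, then*

$$R_n(\mathcal P)\asymp\frac{n^{-(1-\bar\mu)(2-\bar\mu)/(2\bar\mu^2)}}{\sqrt{\log n}},\qquad R_n(\mathcal P_{\rm fr})\asymp\frac{n^{-(1-\bar\mu)/\bar\mu}}{\sqrt{\log n}}.$$

*The estimators above attain these rates. The lower bounds remain valid if $\mu$ is known to equal $\bar\mu$ everywhere. They also hold for a cohort sample of size $n$ that includes the untested.*

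The upper bounds are proved in eAppendix 3 and the lower bounds in eAppendix 4. The exponent of $1/n$ falls quickly beyond the threshold:

| Positivity bound $\bar\mu$ | Shared frailty | Arbitrary episode counts |
|---|---|---|
| at most $2/3$ | $1/2$ | $1/2$ |
| $3/4$ | $1/3$ | $5/18$ |
| $4/5$ | $1/4$ | $3/16$ |
| $9/10$ | $1/9$ | $11/162$ |

**Remark.** The hard populations contain a subgroup whom the vaccine protects completely. Their negative tests are the only evidence of the target illness they would have had. When target episodes outnumber test-negative episodes by more than two to one, this extrapolation becomes unstable.

## Sensitivity to the frailty distribution

In the construction for Proposition 2(b), some people have of order $\log n$ episodes. The loss of the parametric rate also occurs when the mean number of episodes is small and fixed.

Omit covariates and let the positivity be a known constant with odds $A>0$. For $\gamma>0$ and $0<c\le1/(3+3\gamma)$, let $\mathcal P_\gamma$ contain the populations satisfying (B1)–(B5) with a time-constant frailty $U$ such that

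$$\Pr[U>u\mid V=1]\le e^{-\gamma u}\quad(u\ge0),\qquad \Pr[V=1,N\ge1]\ge c.$$

**Proposition 3.** *If $A<1+\sqrt{1+\gamma}$, then $R_n(\mathcal P_\gamma)=O(n^{-1/2})$. If $A>1+\sqrt{1+\gamma}$, there are $\beta<1/2$ and $c_1>0$ such that $R_n(\mathcal P_\gamma)\ge c_1n^{-\beta}$ for all large $n$.*

The proof is in eAppendix 5. For example, when $\gamma=3$, vaccinated people average at most one third of a negative test per season. Uniform root-$n$ estimation still fails once positivity exceeds $3/4$.

## Discussion

Mutual exclusivity can be removed from the equi-confounding argument, provided equi-confounding holds episode by episode and a person's tests are linked. The correction needs no model for the frailty distribution or for the mechanism of protection. It does need the repeated negative tests, including those of people who also test positive, so these should be kept in the analysis file.

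High positivity has a cost that cannot be avoided by a better estimator. This bears on the suggestion in [2] to choose test-negative illnesses that resemble the target. Narrowing the control definition may make equi-confounding more credible, but it also raises $\mu$ and may carry it past the threshold.

Our results have limits. Conditions (B2) and (B3) exclude viral interference and unmeasured pathogen-specific susceptibility. The estimators use a known bound $\bar\mu$, are not claimed to be doubly robust, and have not been tuned for small samples. Proposition 3 does not treat the boundary case, and we do not claim that its exponent is sharp.

## eAppendix 1. Properties of the weights

Throughout the appendices, $C$ denotes a finite constant that depends only on the fixed parameters of the class. It may change from line to line.

Put $\ell_k(t)=e^{-t/2}L_k(t)$. We use these classical facts [15]:

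- $|\ell_k(t)|\le1$ for $t\ge0$, and $\int_0^\infty\ell_k^2=1$.
- With $\kappa=k+\frac12$, the function $y=t^{1/2}\ell_k$ solves $y''+\Omega y=0$, where $\Omega(t)=\kappa/t+1/(4t^2)-1/4$.
- The Bessel functions $J_0(x)$ and $J_2(x)$ are bounded in absolute value by $C\min(1,x^{-1/2})$ for $x>0$.

**Lemma 1.** *For all $k\ge0$, $\tau\ge2$ and $t\ge0$,*

$$|\ell_k(t)-\ell_k(\tau)|\le6(1+|t-\tau|)/\sqrt\tau.$$

*Proof.* Let $W=y'^2+\Omega y^2$. Then $W'=\Omega'y^2$ and $W(\infty)=0$. Hence, for $t\ge1$,

$$W(t)=\int_t^\infty\Big(\frac\kappa s+\frac1{2s^2}\Big)\ell_k(s)^2\,ds\le\frac{2\kappa}t.$$

If $1\le t\le2\kappa$, then $\Omega\ge\kappa/(2t)$. Thus $y^2\le4$ and $|\ell_k(t)|\le2/\sqrt t$.

Now let $t\ge2\kappa$. The function $\Omega$ decreases and has one zero $t_*>4\kappa$. On $[2\kappa,t_*]$ we have $y'^2\le W\le1$. Beyond $t_*$ we have $(yy')'=y'^2-\Omega y^2\ge0$, and $yy'$ tends to zero, so $yy'\le0$. It follows that $(y'^2)'=-2\Omega yy'\le0$ there. Thus $|y'|\le1$ for all $t\ge2\kappa$, and

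$$|\ell_k'(t)|=\big|t^{-1/2}y'-\ell_k/(2t)\big|\le2/\sqrt t.$$

Splitting an interval at $2\kappa$ if necessary, we obtain

$$|\ell_k(t)-\ell_k(s)|\le\{4+2(t-s)\}/\sqrt s\qquad(1\le s\le t).$$

This proves the lemma for $t\ge\tau/2$. For $t<\tau/2$, the bound $|\ell_k|\le1$ suffices. ∎

For $\bar\mu>2/3$, define the positive constants

$$\eta=\frac12-\frac1A,\qquad \delta=\frac1A-\frac q2=\frac{(1-\bar\mu)(2-\bar\mu)}{2\bar\mu}.$$

They satisfy $\eta+\delta=\bar\mu/2$.

**Lemma 2.** *Let $\bar\mu>2/3$ and $\tau\ge2/q$.*

*(i) $\sup_k|h_\tau(k)|\le Ce^{\eta\tau}/\sqrt\tau$.*

*(ii) If $K\sim\mathrm{Binomial}(m,q)$, then $|Eh_\tau(K)-q^m|\le Ce^{-\delta\tau}\tau^{-1/2}\,\mathbb 1(m\ge1)$.*

*(iii) If $K\sim\mathrm{Poisson}(u)$, then $|Eh_\tau(K)-e^{-Au}|\le Ce^{-\tau/A}\tau^{-1/2}\min(1,u)$.*

*Proof.* (i) By (3), $h_\tau(k)=\int\ell_k\,d\omega$. Here the signed measure $\omega$ has density $A^{-1}e^{\eta t}$ on $[0,\tau]$ and masses $e^{\eta\tau}w_ie^{i/2}$ at $\tau+i$. The last condition in (2) says $p(e^{1/2})=-1/(A\eta)$, so the total mass of $\omega$ is

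$$\frac{e^{\eta\tau}-1}{A\eta}-\frac{e^{\eta\tau}}{A\eta}=-\frac1{A\eta}.$$

Also $\int(1+|t-\tau|)\,d|\omega|\le Ce^{\eta\tau}$. Subtracting $\ell_k(\tau)$ from the integrand and applying Lemma 1 gives

$$|h_\tau(k)|\le\frac1{A\eta}+\frac{Ce^{\eta\tau}}{\sqrt\tau}.$$

The first term can be absorbed into the second.

For the other parts, let $\sigma$ be the exponential distribution with mean $A$, minus masses $w_i$ at $i=0,\dots,3$. The first three conditions in (2) say that $\sigma$ integrates $1$, $s$ and $e^{qs/2}$ to zero.

(ii) The error is zero when $m=0$. In general, $E\binom Kr=\binom mrq^r$, so $EL_K(t)=L_m(qt)$. The integral of this function against $A^{-1}e^{-t/A}$ on $[0,\infty)$ is $(1-qA)^m=q^m$. Therefore

$$q^m-Eh_\tau(K)=e^{-\tau/A}\int L_m(q\tau+qs)\,d\sigma(s)=e^{-\delta\tau}\int\{\ell_m(q\tau+qs)-\ell_m(q\tau)\}e^{qs/2}\,d\sigma(s).$$

Apply Lemma 1 at $q\tau$. The integral $\int(1+s)e^{qs/2}\,d|\sigma|$ is finite because $\delta>0$.

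(iii) Now $E\binom Kr=u^r/r!$, so

$$EL_K(t)=\Phi(t):=\sum_{r\ge0}\frac{(-ut)^r}{(r!)^2}=J_0(2\sqrt{ut}).$$

Termwise integration gives $\int_0^\infty\Phi(t)A^{-1}e^{-t/A}\,dt=e^{-Au}$. Thus

$$e^{-Au}-Eh_\tau(K)=e^{-\tau/A}\int\Phi(\tau+s)\,d\sigma(s).$$

If $u\ge\tau$, then $|\Phi|\le C/\sqrt\tau$ on $[\tau,\infty)$, which suffices.

If $u<\tau$, use Taylor's theorem and the fact that $\sigma$ annihilates affine functions. The last integral is then bounded in absolute value by $C\sup_{t\ge\tau}|\Phi''(t)|$. Since $\Phi''(t)=(u/t)J_2(2\sqrt{ut})$, this is at most $Cu/\tau$ for $u\le1$. For $1\le u<\tau$ it is at most $Cu^{3/4}\tau^{-5/4}\le C/\sqrt\tau$. ∎

## eAppendix 2. Proof of Proposition 1

Write $\mu_j=\mu(T_j,X)$ and $q=1-\bar\mu$. A first episode is test-negative with probability at least $q$, so

$$\Pr[M\ge1]\le\Pr[S=1]/q.\tag{4}$$

For a nonrandom function $\tilde a$, put $\tilde\mu_j=(1-\mu_j)\tilde a(T_j,X)$. By (B3),

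$$E\Big[\prod_{j:Z_j=0}\{1-\tilde a(T_j,X)\}\,\Big|\,\mathcal H\Big]=\prod_{j\le M}(1-\tilde\mu_j).\tag{5}$$

Whenever the expectation exists, define

$$\theta(\tilde a)=E\Big[V\Big\{1-\prod_{j\le M}(1-\tilde\mu_j)\Big\}\Big]\Big/\Pr[S=1].$$

If $\tilde a=a$, then $\tilde\mu_j=\mu_j$. The right side of (5) is then $\Pr[D^0=0\mid\mathcal H]$ by (B2), and hence $\theta(a)=\theta$.

**Lemma 3.** *Assume (B1)–(B4), with $\bar\mu>2/3$, $\tau\ge2/q$ and $0\le\tilde a\le a$. Let $N'$ count the negative tests retained independently with probabilities $\tilde a(T_j,X)/A$. Then*

$$\big|E[V\{1-h_\tau(N')\}\mid S=1]-\theta(\tilde a)\big|\le Ce^{-\delta\tau}/\sqrt\tau.$$

*Under (B5), the bound improves to $Ce^{-\tau/A}/\sqrt\tau$.*

*Proof.* Since $h_\tau(0)=1$, the variable $V\{1-h_\tau(N')\}$ vanishes when $S=0$. We may therefore compute its population mean and divide by $\Pr[S=1]$.

Given $\mathcal H$, the count $N'$ is a sum of independent Bernoulli variables with means $\tilde\mu_j/A=q\tilde\mu_j/\bar\mu$. Since $\tilde\mu_j\le\bar\mu$, it has the law of a $\mathrm{Binomial}(M',q)$ variable, where $M'$ is a sum of independent Bernoulli variables with means $\tilde\mu_j/\bar\mu$. Moreover,

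$$E[q^{M'}\mid\mathcal H]=\prod_{j\le M}(1-\tilde\mu_j).$$

Lemma 2(ii), the inequality $M'\le M$ and (4) give the first bound.

Under (B5), condition on $(X,V,U)$ instead. Then $N'$ is Poisson with mean $u=A^{-1}\int\tilde a(t,X)U(t)\,dt$. All episodes together have intensity $U/(1-\mu)$, so

$$E\Big[\prod_{j\le M}(1-\tilde\mu_j)\,\Big|\,X,V,U\Big]=e^{-Au}.$$

Also $\min(1,u)\le2(1-e^{-u})\le2\Pr[S=1\mid X,V,U]$. Lemma 2(iii) gives the second bound. ∎

*Proof of Proposition 1.* By (B1) and (B2), an unvaccinated person's first episode is also that person's first test. Condition (B3) gives the stated interpretation of $\mu$. Condition (B4) then identifies $a$ at the negative tests of vaccinated people.

The integrand in (1) vanishes when $S=0$. If it is integrable, (5) with $\tilde a=a$ proves (1). If $\bar\mu\le2/3$, then $|1-a|\le1$ and the integrand is bounded.

If $\bar\mu>2/3$, apply Lemma 3 with $\tilde a=a$. This gives

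$$\theta=\lim_{\tau\to\infty}E[V\{1-h_\tau(N')\}\mid S=1],$$

and each expectation is determined by the law of the linked data. ∎

## eAppendix 3. Upper bounds in Proposition 2

In $\mathcal P$, a first episode is a target episode with probability at least $c$. Hence $\theta\ge c\Pr[V=1,N\ge1\mid S=1]\ge c^2$, and

$$|\hat\Psi-\Psi|\le\min\big\{c^{-2},\ c^{-2}|\hat\nu-\nu|+c^{-4}|\hat\theta-\theta|\big\}.\tag{6}$$

We have $E|\hat\nu-\nu|\le C/\sqrt n$. Apply Hoeffding's inequality to the frequencies of unvaccinated first tests, and of positive ones, in each cell. The cell probabilities are at least $c$ and the estimates are clipped, so

$$\Pr[\|\hat a/a-1\|_\infty>x]\le Ce^{-nx^2/C}\qquad(x>0).\tag{7}$$

Suppose that all $|1-\mu_j|$ and $|1-\tilde\mu_j|$ are at most $1-c'$, for some $c'>0$. By telescoping, the products $\prod(1-\mu_j)$ and $\prod(1-\tilde\mu_j)$ differ by at most $M(1-c')^{M-1}\|\tilde a-a\|_\infty$. Since $M(1-c')^{M-1}\le\mathbb 1(M\ge1)/c'$, inequality (4) gives

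$$|\theta(\tilde a)-\theta|\le\|\tilde a-a\|_\infty/(c'q).\tag{8}$$

In what follows, condition on the first half of the sample.

**Case $\bar\mu\le2/3$.** The summands of $\hat\theta$ are bounded by $2$. By (5), they have mean $\theta(\hat a)$. We have $(1-\mu_j)\hat a(T_j,X)\in[c/3,\,2-2c]$, so (8) applies with $c'=c/3$. Equations (6)–(8) give $E|\hat\Psi-\Psi|\le C/\sqrt n$.

**Case $\bar\mu>2/3$.** The exponents of $1/n$ in the two rates are

$$\delta/\bar\mu=\tfrac12-\eta/\bar\mu\qquad\text{and}\qquad 1/A=\tfrac12-\eta.$$

Both are below $1/2$. By (7), the event $\|\hat a/a-1\|_\infty\le r_n$ therefore fails with probability $o(r_n)$. By (6), its failure contributes $o(r_n)$ to the risk.

On that event, $(1-2r_n)a\le\tilde a\le a$. For large $n$, (8) gives $|\theta(\tilde a)-\theta|\le Cr_n$. With the chosen $\tau$, Lemma 3 bounds the remaining bias by $Cr_n$. Lemma 2(i) bounds the standard deviation of $\hat\theta$ by $Ce^{\eta\tau}/\sqrt{n\tau}$, which is at most $Cr_n$ for either choice of $\tau$. Inequality (6) completes the proof. ∎

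## eAppendix 4. Lower bounds in Proposition 2

### Reduction to two laws of the negative count

Let positivity be a constant $\mu$, with $q=1-\mu$ and $A=\mu/q$. Let $X$ be uniform over strata and independent of everything else. Given $M$, let the dates be ordered independent uniform variables, and let the labels be independent $\mathrm{Bernoulli}(\mu)$ variables.

A person *of frailty $u$* has $M\sim\mathrm{Poisson}(u/q)$. For such a person, $N\sim\mathrm{Poisson}(u)$ and $\Pr[D^0=1]=1-e^{-Au}$.

Fix a frailty law $G$ with $\pi_G=\int(1-e^{-Au})\,dG>0$. Form two populations, indexed by $\pm$, each with three groups of equal size:

1. Unvaccinated people with frailty law $G$, all of whose episodes produce tests.
2. Vaccinated people with frailty law $G$, all of whose episodes produce tests.
3. Vaccinated people who are completely protected from target illness, with episode count law $F_\pm$.

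Both populations satisfy (B1)–(B4). They satisfy (B5) when $F_\pm$ are generated by frailty laws. In the third group, let $Q_\pm$ be the law of $N$ and let $\pi_\pm=1-E_{F_\pm}q^M$. Put

$$\chi=\sum_{k\ge1}\frac{\{Q_+(k)-Q_-(k)\}^2}{Q_+(k)+Q_-(k)}.$$

**Lemma 4.** *If $n\chi\le\pi_G/48$, every estimator based on $n$ linked TND records has mean absolute error at least $\pi_G|\pi_+-\pi_-|/16$ in one of the two populations. If $Q_\pm(0)\ge1/4$, the same holds for $n$ cohort records.*

*Proof.* The risk ratios are $\Psi_\pm=\pi_G/(\pi_G+\pi_\pm)$. Hence $|\Psi_+-\Psi_-|\ge\pi_G|\pi_+-\pi_-|/4$.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The first two groups contribute the same measure to both laws of the records. In the third group, the record given $N$ has the same law in both populations. Adding a common measure does not increase $H$. Thus the two laws restricted to $S=1$ satisfy $H^2\le\chi$.

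To normalize these restrictions, use the $L^2$ inequality

$$\Big\|\frac f{\|f\|}-\frac g{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|}$$

and $\Pr[S=1]\ge\pi_G/3$. For one TND record, we obtain $H^2\le12\chi/\pi_G$. For $n$ records, $H^2\le1/4$, so the total variation distance is at most $1/2$. Le Cam's two-point inequality gives maximum risk at least $|\Psi_+-\Psi_-|/4$.

For a cohort record, add the term $k=0$ to $\chi$. By Cauchy–Schwarz, $\{Q_+(0)-Q_-(0)\}^2\le2\chi$, so this term is at most $4\chi$. Thus $H^2\le5\chi$, and the same conclusion follows. ∎

For Proposition 2, take $\mu=\bar\mu$ and let $G$ be the point mass at $1$. The first two groups ensure membership in $\mathcal P$ when $c$ is small enough. Below, $\varepsilon\in(0,1/4]$ is a constant chosen small enough for Lemma 4 to apply. All three constructions in this appendix have $Q_\pm(0)\ge1/4$.

### The parametric bound

Give the third group frailty $1$ with probability $\frac12\pm\varepsilon/\sqrt n$, and frailty $0$ otherwise. Then $\chi\le4\varepsilon^2/n$ and $|\pi_+-\pi_-|=2\varepsilon(1-e^{-A})/\sqrt n$. This proves the lower bound in part (a).

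### A common construction for part (b)

Let $\tau\ge2$ and $\rho=\tau/(1+\tau)$, so that $1-\rho^2\ge1/\tau$. Let $F_0$ be generated by an exponential frailty with mean $\rho^2/(1-\rho^2)$. Its negative count has law

$$Q_0(k)=(1-\rho^2)\rho^{2k}\ge\rho^{2k}/\tau.$$

Let $\Delta$ be a real signed measure, on frailties or on episode counts, with total variation norm at most $\sqrt\tau$. Let $\Delta_\pm$ be its positive and negative parts. Form $F_\pm$ by mixing $\frac12F_0$ with $\varepsilon\tau^{-1/2}\Delta_\pm$ and assigning the remaining mass to people with no episodes.

Let $d_k$ be the signed mass that $\Delta$ induces on $\{N=k\}$, and put $d(z)=\sum_kd_kz^k$. For $k\ge1$,

$$Q_+(k)-Q_-(k)=\varepsilon\tau^{-1/2}d_k,\qquad Q_+(k)+Q_-(k)\ge Q_0(k).$$

If $d$ is analytic on $|z|<1/\rho$, Parseval's identity gives

$$\chi\le\varepsilon^2\sum_kd_k^2\rho^{-2k}\le\varepsilon^2\sup_{|z|<1/\rho}|d(z)|^2.\tag{9}$$

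We will twice use the elementary fact that, for $b>0$,

$$|w-b|<b\quad\Longrightarrow\quad\operatorname{Re}(1/w)>1/(2b).\tag{10}$$

### Shared frailty

Take $\tau=\log n$ and $f(w)=e^{-\tau/w}/(1+w)$. This function is analytic on $\operatorname{Re}w>0$, is real on the positive axis, and satisfies $|f(w)|\le|1+w|^{-1}$. Its squared modulus therefore integrates to at most $\pi$ along every vertical line in that half-plane. By the Paley–Wiener theorem, $f$ is the Laplace transform of a real $\varphi\in L^2(0,\infty)$ with $\|\varphi\|_2^2\le1/2$.

On frailties, set $\Delta(du)=e^{-u/\tau}\varphi(u)\,du$. Cauchy–Schwarz bounds its norm by $\sqrt\tau$. Its generating function is

$$d(z)=\int e^{-u(1-z)}\Delta(du)=f(1/\rho-z).$$

By (10), $|d(z)|^2\le e^{-\tau\rho}\le e/n$ on $|z|<1/\rho$. Hence (9) gives $n\chi\le e\varepsilon^2$. On the other hand,

$$|\pi_+-\pi_-|=\frac\varepsilon{\sqrt\tau}\,|f(A+1/\tau)-f(1/\tau)|\ge\frac\varepsilon{\sqrt\tau}\Big(\frac{e^{-\tau/A}}{A+2}-e^{-\tau^2}\Big).$$

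The right side has order $n^{-1/A}/\sqrt{\log n}$. Lemma 4 gives the bound for $\mathcal P_{\rm fr}$.

### Arbitrary episode counts

Take $\tau=(\log n)/\mu$ and

$$f(s)=\exp\Big\{-\frac{q\tau}2\cdot\frac{1+s}{1-s}\Big\}=\sum_{m\ge0}f_ms^m.$$

Since $|f|\le1$ on the open unit disc, $\sum f_m^2\le1$. On episode counts, set $\Delta(m)=f_m\rho^m$. Its norm is at most $(1-\rho^2)^{-1/2}\le\sqrt\tau$. Binomial thinning gives $d(z)=f(s)$ with $s=\rho(\mu+qz)$.

If $|z|<1/\rho$, then $1-s$ lies within distance less than $q$ of $b=1-\rho\mu$. Since $q\le b\le q+1/\tau$, (10) yields

$$\operatorname{Re}\frac{1+s}{1-s}=2\operatorname{Re}\frac1{1-s}-1\ge\frac1{q+1/\tau}-1\ge\frac\mu q-\frac1{q^2\tau}.$$

Thus $|d(z)|^2\le e^{1/q-\mu\tau}=e^{1/q}/n$, and (9) gives $n\chi\le e^{1/q}\varepsilon^2$.

The function $f$ decreases on $[0,1)$, with $f(q)=e^{-\delta\tau}$ and $f(\rho)\le e^{-q\tau^2}$. Therefore

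$$|\pi_+-\pi_-|=\frac\varepsilon{\sqrt\tau}\{f(\rho q)-f(\rho)\}\ge\frac\varepsilon{\sqrt\tau}\big(e^{-\delta\tau}-e^{-q\tau^2}\big).$$

The right side has order $n^{-\delta/\bar\mu}/\sqrt{\log n}$. Lemma 4 gives the bound for $\mathcal P$. ∎

## eAppendix 5. Proof of Proposition 3

Suppose first that $A<1+\sqrt{1+\gamma}$, so that $A(A-2)<\gamma$. We have

$$E[(1-A)^{2N}\mid U,V=1]=e^{A(A-2)U}.$$

The tail condition bounds the mean of the right side uniformly over $\mathcal P_\gamma$. Since $\Pr[S=1]\ge c$, the integrand in (1) has a uniformly bounded second moment. Also $\theta\ge\mu c$. Estimate $\theta$ by the sample version of (1), floored at $\mu c$. The argument for (6) then gives error $O(n^{-1/2})$.

Now suppose that $A>1+\sqrt{1+\gamma}$. Put

$$b=\sqrt{\gamma(1+\gamma)},\qquad z_1=1+\gamma-b,\qquad z_2=1+\gamma+b.$$

Then $0<z_1<z_2$ and $z_1z_2=1+\gamma$. Use the populations of eAppendix 4 with $G$ exponential of rate $\gamma$. Give the third group the frailty density

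$$\tfrac12\gamma e^{-\gamma u}\{1\pm\varepsilon\ell_m(2bu)\}\qquad(u>0),$$

with the remaining mass at zero. This density lies between $0$ and $\gamma e^{-\gamma u}$. The second group ensures $\Pr[V=1,N\ge1]\ge1/(3+3\gamma)$. Both populations therefore belong to $\mathcal P_\gamma$.

For $k\ge1$, we have $Q_+(k)+Q_-(k)=\gamma(1+\gamma)^{-k-1}$ and $Q_+(k)-Q_-(k)=\varepsilon d_k$, where

$$d(z)=\sum_kd_kz^k=\gamma\int_0^\infty e^{-(1+\gamma-z)u}\ell_m(2bu)\,du=\gamma\,\frac{(z_1-z)^m}{(z_2-z)^{m+1}}.$$

On the circle $|z|^2=z_1z_2$, we have $|z_i-z|^2=z_i(z_1+z_2-2\operatorname{Re}z)$ for $i=1,2$. Hence $|z_1-z|/|z_2-z|$ equals $\zeta=\sqrt{z_1/z_2}<1$ there. Parseval's identity and the maximum principle give

$$\chi\le C\varepsilon^2\zeta^{2m},\qquad |d(1)|\le C\zeta^m.$$

The function $x\mapsto(z_1+x)/(z_2+x)$ increases and equals $\zeta$ at $x=\sqrt{1+\gamma}$. Its value $\zeta_A$ at $x=A-1$ therefore lies in $(\zeta,1)$. For large $m$,

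$$|\pi_+-\pi_-|=\varepsilon|d(1)-d(1-A)|\ge\varepsilon\zeta_A^m/C.$$

Choose $m=\lceil(\log n)/\{2\log(1/\zeta)\}\rceil$ and $\varepsilon$ small. Lemma 4 gives the claimed bound with $\beta=\log\zeta_A/(2\log\zeta)<1/2$. ∎
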